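# From Existence to Input-Sparsity Time: Clustering Coresets for Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset is a small weighted subset of a dataset that approximates the cost of every clustering. A construction is judged by its size and its running time. Deng, Song, Wang and Yang built Euclidean $(k,z)$-clustering coresets of size $\widetilde O(k\epsilon^{-2z-2})$ in time $\widetilde O(nd+nk)$. We prove a general speed-up for every symmetric norm. Suppose that coresets of size $\widetilde O(K\epsilon^{-a})$, with $a\ge2$, *exist* for all inputs, all $\epsilon$ and $2k$ centers. Then our algorithm finds a coreset for $k$ centers of that size, up to polylogarithmic factors, in worst-case time $O(\mathrm{nnz}+n+d)$, where $\mathrm{nnz}$ is the number of nonzero input entries. In Euclidean space this gives nearly optimal size for all $k$ and $\epsilon$ in linear time. The same running time gives size $\widetilde O(k\epsilon^{-z-\max\{2,p\}})$ in $\ell_p$, and $\widetilde O(kd\epsilon^{-\max\{2,z\}})$ in any symmetric norm, including $\ell_\infty$.

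## 1 Introduction

Clustering algorithms usually take much longer than a scan of their input. A standard remedy is to compress the data first and then cluster the compressed version. This helps only if the compression is itself fast.

Fix a norm on $\mathbb R^d$ and a constant $z\ge1$. For a finite set $X$ with positive weights $w$, let
$$\mathrm{cost}_z(X,C)=\sum_{x\in X}w(x)\,\mathrm{dist}(x,C)^z,\qquad \mathrm{dist}(x,C)=\min_{c\in C}\|x-c\|.$$
The $(k,z)$-clustering problem minimizes this cost over sets $C\subset\mathbb R^d$ of at most $k$ centers. We write $\mathrm{OPT}(X)$ for the minimum. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. The input is a set $U$ of $n$ distinct points of unit weight.

**Definition 1.1 ($\epsilon$-Coreset).** A reweighted subset $D\subseteq X$ is an $\epsilon$-coreset of $X$ for $(k,z)$-clustering if $\mathrm{cost}_z(D,C)\in(1\pm\epsilon)\,\mathrm{cost}_z(X,C)$ for every set $C$ of at most $k$ centers.

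For the Euclidean norm, [DSWY22] computes a coreset of size $\widetilde O(k\epsilon^{-2z-2})$ in time $\widetilde O(nd+nk)$. Later papers removed the $nk$ term. Their algorithms depend on Euclidean dimension reduction, take superlinear time, and are each tied to a particular size analysis. This leaves the following question:

> *If small coresets exist, can one always be found in time proportional to the length of the input?*

We show that the answer is yes for every symmetric norm and every size bound that is polynomial and at least quadratic in $1/\epsilon$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms, Orlicz norms and top-$j$ norms.

### 1.1 Related Works

[CLSS22], [CLS+22] and [HLW24] prove that Euclidean coresets of size $\widetilde O(Q)$ exist, where
$$Q=\min\{k\epsilon^{-z-2},\ k^{(2z+2)/(z+2)}\epsilon^{-2}\}.$$
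The lower bounds of [HLW24] and [HHLX26] match this up to polylogarithmic factors.

[DSS24] is the closest work on running time. It takes $\widetilde O(nd\log\log\Delta)$ time for $k$-median and $k$-means, where $\Delta$ is the aspect ratio. This already refutes the conjecture of [DSWY22] that $\Omega(nk)$ time is necessary. [CWWZ25] lowers the logarithmic overhead. [CHH+23] uses a one-dimensional projection to reach expected time $O(\mathrm{nnz}(U)+n\log n)$, but loses a factor $\mathrm{poly}(k)$ in the size.

[HV20] treats $\ell_p$ for $p<2$ by a reduction to Euclidean $(k,2z)$-clustering. [CSS21] gives size $\widetilde O(kD\epsilon^{-\max\{2,z\}})$ in metrics of doubling dimension $D$, using $\widetilde O(nk)$ distance evaluations. Every norm on $\mathbb R^d$ has $D=O(d)$. Table 1 compares these results with ours.

| Reference | Norm | Coreset size | Time |
|---|---|---|---|
| [DSWY22] | $\ell_2$ | $k\epsilon^{-2z-2}$ | $\widetilde O(nd+nk)$ |
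| [CLSS22, HLW24] | $\ell_2$ | $Q$ | $\widetilde O(ndk)$ |
| [CHH+23] | $\ell_2$ | $\mathrm{poly}(kd/\epsilon)$ | $O(N+n\log n)$ expected |
| [DSS24], $z\in\{1,2\}$ | $\ell_2$ | $k\epsilon^{-z-2}$ | $\widetilde O(nd\log\log\Delta)$ |
| [CWWZ25] | $\ell_2$ | $k\epsilon^{-\max\{4,z+2\}}$ | $nd\log k\cdot\mathrm{polyloglog}(n\Delta)$ |
| [CSS21] | any | $kd\epsilon^{-\max\{2,z\}}$ | $\widetilde O(ndk)$ |
| Ours | $\ell_2$ | $Q$ | $O(N)$ |
| Ours | $\ell_p$, $1\le p<\infty$ | $k\epsilon^{-z-\max\{2,p\}}$ | $O(N)$ |
| Ours | symmetric | $kd\epsilon^{-\max\{2,z\}}$ | $O(N)$ |
| Ours | symmetric | any existence bound $K\epsilon^{-a}$, $a\ge2$ | $O(N)$ |

*Table 1.* Here $N=\mathrm{nnz}(U)+n+d$. Sizes omit polylogarithmic factors. Our running times are worst-case and omit none.

### 1.2 Our Contribution

Our first contribution turns an existence bound into a linear-time algorithm. The proof of the bound is never used, so it may be nonconstructive.

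**Definition 1.2 (Size Bound).** Let $K\ge k$, and let $a\ge2$ and $\beta\ge0$ be constants. A norm on $\mathbb R^d$ has *size bound* $(K,a)$ if, for every $\gamma\in(0,0.1)$, every finite set has a $\gamma$-coreset for $(2k,z)$-clustering with at most $K\gamma^{-a}\log^\beta(K/\gamma)$ points.

Put $d^*=1$ for the $\ell_p$ norms and $d^*=d$ for all other norms.

**Theorem 1.3 (Combination of Lemma 4.2, Theorem 4.4 and Theorem 4.5).** *Let a symmetric norm have size bound $(K,a)$. Given this bound, a set $U$ of $n$ points and $\epsilon,\delta\in(0,0.1)$, Algorithm 3 returns a weighted subset of size*
$$K\epsilon^{-a}\cdot\log^{O(1)}\frac{Kd^*}{\epsilon\delta}$$
*that is an $\epsilon$-coreset for $(k,z)$-clustering with probability at least $1-\delta$. It runs in worst-case time*
$$O(\mathrm{nnz}(U)+n+d).$$

The running time does not depend on $k$, $\epsilon$, $\delta$ or the aspect ratio. Substituting the existence bounds of Section 1.1 gives the following.

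**Corollary 1.4.** *In worst-case time $O(N)$, and with probability at least $1-\delta$, one can compute an $\epsilon$-coreset of size $\widetilde O(Q)$ in Euclidean space, and one of size $\widetilde O(kd\epsilon^{-\max\{2,z\}})$ in any symmetric norm.*

The Euclidean case improves both bounds of [DSWY22]. Its time is the time needed to read the input, and its size is optimal up to polylogarithmic factors.

Our second contribution supplies a dimension-free bound for $\ell_p$ to use with the algorithm.

**Theorem 1.5 (Proved in Section D).** *Fix $1\le p<\infty$ and let $q=\max\{2,p\}$. In $\ell_p^d$, the conclusion of Theorem 1.3 holds with size $\widetilde O(k\epsilon^{-z-q})$. For sufficiently small $\epsilon$ and $k\ge\epsilon^{-z-q}$, some inputs of large dimension require $\Omega(k\epsilon^{-z-q})$ points.*

**Remark 1.6 (Model).** We use a real RAM with floors, logarithms, powers and uniform random numbers. Points are given as lists of their nonzero entries. Evaluating the norm of an $s$-sparse vector is charged $O(s)$ time, which is its true cost for $\ell_p$ and top-$j$ norms. For a more expensive norm, add the cost of $O(n+\log d)$ evaluations.

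## 2 Sparse Partition Data Structure

This section introduces the building block that replaces distance sketching. We never estimate all distances between points and centers. We only separate the points at one scale.

### 2.1 Formulation of the Partition Problem

Throughout, $\eta=1/50$.

**Definition 2.1.** Let $Y$ be a set of $b\ge2$ points and let $r>0$. A partition of $Y$ *splits* $x$ if the part containing $x$ has fewer than half of the points of $Y$ within distance $r$ of $x$. A random partition is an *$(r,\Lambda)$-partition* if

- with probability at least $1-\eta$, all parts have diameter at most $\Lambda r$, and
- the expected number of split points is at most $3\eta b$.

### 2.2 A Linear-Time Partition

On very sparse points, all symmetric norms agree up to a logarithmic factor, and a random grid suffices. On denser points, we rescale the coordinates at random. This reduces the problem to $\ell_\infty$ and creates no new nonzeros. We then cut one coordinate at a time and always move the smaller side.

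Random rescaling into $\ell_\infty$ is used for nearest neighbor search in [ANN+17], and coordinate cuts in $\ell_\infty$ go back to [Ind01]. We arrange these steps so that the total time is linear.

**Lemma 2.2 (Partition).** *For any symmetric norm and any $b$ points with at most $s\ge1$ nonzeros each, an $(r,O(\log^6(bd^*)))$-partition can be sampled in worst-case time $O(bs)$.*

*Proof.* See Section E.1. ∎

## 3 Center Set Construction

### 3.1 Formulation of Center Set Construction

The center set of [DSWY22] serves the whole input. Ours serves only a constant fraction of it, as in one round of [MP04], and its groups have equal size.

**Definition 3.1 ($(\tau,\alpha)$-Center Set).** Let $\tau\ge1$ be an integer, let $\alpha\ge1$, and let $X$ be a weighted set of $m\ge2^{12}k\tau$ points. Put $g=4\lfloor m/(2^{12}k\tau)\rfloor$. A *$(\tau,\alpha)$-center set* consists of $k\tau$ disjoint groups $X_v\subseteq X$, each with $g$ points and a center $v\in X_v$, such that
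$$w(x)\|x-v\|^z\le\alpha\cdot\mathrm{OPT}(X)/m\qquad\text{for all }x\in X_v.$$

The number $k\tau g$ of covered points lies between $m/2^{11}$ and $m/2^{10}$.

### 3.2 Faster Center Set Construction

A search over scales would cost a superconstant factor. We instead read the scale off one random point, which works with constant probability. We repeat this on disjoint blocks, so amplification adds no time.

**Algorithm 1** CenterSetGen$(X,\tau)$, for equal weights

1. Choose $128\tau$ disjoint blocks of $b=8kg$ points each.
2. In each block, pick a uniformly random point. Let $r$ be the distance to its $2g$-th nearest point in the block, counting the point itself.
3. Partition the block by Lemma 2.2 with radius $r$.
4. Cut each part into as many chunks of $g$ points as possible. Make any point of a chunk its center, and compute the radius of the chunk about it.
5. Return the $k\tau$ chunks of smallest radius. If there are too few chunks, return arbitrary groups.

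**Theorem 3.2 (Center Set Generation).** *If the points of $X$ have equal weights and at most $s$ nonzeros each, Algorithm 1 takes worst-case time $O(ms)$. With probability at least $1-e^{-\tau}$, it returns a $(\tau,O(\log^{6z}(md^*)))$-center set.*

For small sets with unequal weights, a slow method is enough.

**Lemma 3.3.** *For arbitrary weights, a deterministic procedure* Greedy$(X,\tau)$ *returns a $(\tau,2^{z+1})$-center set in time $O(m^3s)$.*

*Proof.* Both statements are proved in Section C. ∎

## 4 Coreset Generation

We shrink the input by pairing nearby points and flipping one coin per pair. Halving along a matching is a classical discrepancy method; see [Phi13]. Chaining was introduced to clustering coresets in [CLSS22], and [CLS+22] refined it by counting the clusters at each distance scale. Our analysis obtains the covering numbers from the existence of coresets alone.

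### 4.1 Covering Numbers from Existence

Let $\mathcal N(\mathcal G,\gamma)$ be the least number of $\ell_\infty$ balls of radius $\gamma$ that cover a set of vectors $\mathcal G$.

**Definition 4.1 (Small Covers).** Let $K\ge k$ and $a\ge2$. A norm has *$(K,a)$-small covers* if the following holds for some constant $\beta\ge0$. Let $0<\theta\le1/4$, $1\le t\le1/\theta$ and $m\ge K\theta^{-a}$. Take at most $m$ distinct points $x_i$, radii $\rho_i>0$, and a set $V$ of $B$ points with $\mathrm{dist}(x_i,V)\le\rho_i$ for all $i$. Let $\mathcal G$ consist of those vectors
$$\Big(\big(\mathrm{dist}(x_i,C)/(2t\rho_i)\big)^z\Big)_i,\qquad |C|\le k,$$
whose entries are all at most $1$. Then for all $\gamma\in[\theta,1]$,
$$\ln\mathcal N(\mathcal G,\gamma)\le O(\log^{\beta+2}m)\cdot K\theta^{2-a}\gamma^{-2}\,(t^{-z}+B/k).$$

**Lemma 4.2.** *A norm with size bound $(K,a)$ has $(K,a)$-small covers.*

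*Proof.* See Section B.3. ∎

The factor $t^{-z}+B/k$ is what prevents a polynomial loss. It cancels the variance caused by $B$ groups whose cost is $t^z$ times larger than usual.

### 4.2 Random Halving

**Algorithm 2** Halve$(X,\text{groups})$

1. In each group, set aside the $g/2$ heaviest points as a *reserve*.
2. Pair the other points within their groups. Name the pairs $(x_i,y_i)$ so that $w(x_i)\le w(y_i)$.
3. Draw independent uniform signs $\sigma_i$. If fewer than half are negative, negate all of them.
4. Transfer weight $\sigma_iw(x_i)$ from $y_i$ to $x_i$, and delete all points of weight zero.

Every call takes $O(m)$ time and deletes at least $k\tau g/8\ge m/2^{14}$ points. With equal weights, each pair leaves one point of doubled weight.

**Lemma 4.3 (Halving).** *Assume $(K,a)$-small covers. Let $0<\theta\le1/4$, and let $X$ have $m\ge2^{12}\tau^2K\theta^{-a}$ points. Given a $(\tau,\alpha)$-center set,* Halve *returns an $O(\alpha\theta\log^{\beta+3}m)$-coreset of $X$ with probability at least $1-e^{-\tau}$.*

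*Proof.* See Section B.2. ∎

### 4.3 Correctness and Running Time

We separate the points by density, so that the slow procedure never sees the densest ones. The second stage below is an iterated size reduction in the spirit of [BJKW21].

Let $A$ be a sufficiently large integer constant, and let $A'$ be an integer constant that is large in terms of $A$. Define
$$L_j=j+\Big\lceil\log\frac{Kd^*}{\epsilon\delta}\Big\rceil,\quad\theta_j=\epsilon L_j^{-A},\quad\tau_j=AL_j,\quad M_j=\lceil2^{12}\tau_j^2K\theta_j^{-a}\rceil,\quad j_0=A'L_0.$$

**Algorithm 3** CoresetGen$(U)$

1. Sort $U$ by decreasing number of nonzeros. For $j\ge1$, let $D_j$ hold the points with rank in $[2^{j-1},2^j)$.
2. *First stage.* For each nonempty $D_j$ and for $i=0,\dots,j-1$, do the following. While the set $X$ of points of weight $2^i$ in $D_j$ has more than $M_j$ elements, replace it by Halve$(X,$ CenterSetGen$(X,\tau_j))$.
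3. *Second stage.* Set $W=\emptyset$. For each $j\ge j_0$ with $D_j$ nonempty, in decreasing order, add $D_j$ to $W$. Then, while $|W|>M_j$, replace $W$ by Halve$(W,$ Greedy$(W,\tau_j))$.
4. Return $W\cup\bigcup_{j<j_0}D_j$.

**Theorem 4.4 (Correctness and Size).** *For a symmetric norm with $(K,a)$-small covers, Algorithm 3 returns at most $K\epsilon^{-a}L_0^{O(1)}$ points. They form an $\epsilon$-coreset of $U$ with probability at least $1-\delta$.*

*Proof.* See Section B.1. ∎

**Theorem 4.5 (Running Time).** *Algorithm 3 runs in worst-case time $O(\mathrm{nnz}(U)+n+d)$.*

*Proof.* See Section E.2. ∎

## 5 Conclusion

For symmetric norms, insisting on linear time costs only polylogarithmic factors over any size bound $K\epsilon^{-a}$ with $a\ge2$. Three limitations remain.

- Our polylogarithmic factor has a larger exponent than those of direct sampling analyses, including [DSWY22]. We have not optimized it or the constants.
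- Bounds with $a<2$, which occur in low dimension, are not covered.
- Symmetry is used only in Lemma 2.2, but we do not know how to prove that lemma for arbitrary norms.

## References

- [ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. JACM, 1997.
- [ANN+17] A. Andoni, H. Nguyen, A. Nikolov, I. Razenshteyn, E. Waingarten. Approximate near neighbors for general symmetric norms. STOC 2017.
- [BJKW21] V. Braverman, S. Jiang, R. Krauthgamer, X. Wu. Coresets for clustering in excluded-minor graphs and beyond. SODA 2021.
- [CHH+23] M. Charikar, M. Henzinger, L. Hu, M. Vötsch, E. Waingarten. Simple, scalable and effective clustering via one-dimensional projections. arXiv:2310.16752.
- [CLSS22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. STOC 2022.
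- [CLS+22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn, O. A. Sheikh-Omar. Improved coresets for Euclidean k-means. NeurIPS 2022.
- [CSS21] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.
- [CWWZ25] V. Cohen-Addad, L. Wang, D. Woodruff, S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229.
- [DSS24] A. Draganov, D. Saulpic, C. Schwiegelshohn. Settling time vs. accuracy tradeoffs for clustering big data. arXiv:2404.01936.
- [DSWY22] Y. Deng, Z. Song, Y. Wang, Y. Yang. A nearly optimal size coreset algorithm with nearly linear time. arXiv, October 2022.
- [HHLX26] J. Hu, L. Huang, J. Li, B. Xu. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373.
- [HLW24] L. Huang, J. Li, X. Wu. On optimal coreset construction for Euclidean (k,z)-clustering. STOC 2024.
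- [HV20] L. Huang, N. Vishnoi. Coresets for clustering in Euclidean spaces: importance sampling is nearly optimal. STOC 2020.
- [Ind01] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. JCSS, 2001.
- [MP04] R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. Machine Learning, 2004.
- [Phi13] J. Phillips. ε-samples for kernels. SODA 2013.
- [Sch38] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.

# Appendix

**Roadmap.** Section A collects notation and tools. Section B proves that the output is a small coreset. Section C analyzes the center sets. Section D treats $\ell_p$. Section E constructs the partition and bounds the running time.

## A Preliminaries

### A.1 Notation

We write $f\lesssim f'$ for $f=O(f')$. Constants may depend on $z,a,\beta,p$, and $\log$ has base 2. A symmetric norm is monotone in the absolute values of the coordinates. We normalize it by $\|e_1\|=1$, so that $\|v\|_\infty\le\|v\|\le\|v\|_1$.

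A set $I$ of coordinates is *$\gamma$-shattered* by $\mathcal G$ if there are levels $h_i$ such that every $\sigma\in\{\pm1\}^I$ has a witness $f^\sigma\in\mathcal G$ with $\sigma_i(f_i^\sigma-h_i)\ge\gamma$ for all $i\in I$.

### A.2 Probability Tools

**Lemma A.1 ([ABCH97]).** *Let $\mathcal G\subseteq[0,1]^m$ and $0<\gamma\le1$. If every $(\gamma/4)$-shattered set has at most $F$ elements, then $\ln\mathcal N(\mathcal G,\gamma)\lesssim F\log^2(2m/\gamma)$.*

**Lemma A.2 (Chaining).** *Let $\mathcal F\subseteq[-1,1]^s$, $0<\theta\le1/4$ and $H\ge1$. Suppose $\ln\mathcal N(\mathcal F,2\gamma)\le H/\gamma^2$ for all $\gamma\in[\theta,1]$. For independent uniform signs $\sigma$, with probability at least $1-e^{-H}$,*
$$\sup_{f\in\mathcal F}|\langle\sigma,f\rangle|\le4\theta s+18\sqrt{Hs}\,\log(1/\theta).$$

*Proof.* Take covers of radius $2\cdot2^{-j}$ for $0\le j\le\lfloor\log(1/\theta)\rfloor$, using $\{0\}$ for $j=0$. Write $f$ as the sum of the increments between its successive approximations, plus a remainder with entries of absolute value at most $4\theta$.

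At level $j\ge1$ there are at most $e^{2H4^j}$ increments, each of $\ell_\infty$ norm at most $6\cdot2^{-j}$. By Hoeffding's inequality, such an increment $u$ has $|\langle\sigma,u\rangle|>18\sqrt{Hs}$ with probability at most $2e^{-4H4^j}$. A union bound finishes the proof. ∎

### A.3 Coresets

**Lemma A.3.** *If every unweighted finite set has a $\gamma$-coreset with at most $S$ points, then so does every weighted finite set.*

*Proof.* Replace each $x$ by $\lceil Mw(x)\rceil$ distinct points within distance $1/M$ of it. Take a coreset, move its points back, and divide the weights by $M$. A center tending to infinity shows that the total weight stays bounded. Hence a subsequence of the weight vectors converges as $M\to\infty$. The limit has at most $S$ nonzero entries, and by continuity it satisfies the coreset inequality for each $C$. ∎

## B Correctness

We first derive Theorem 4.4 from the halving lemma. We then prove that lemma in Section B.2 and the covering bound in Section B.3.

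### B.1 Main Result

*Proof of Theorem 4.4.* **Size.** Halving preserves total weight, so all weights in $D_j$ lie in $\{1,2,4,\dots,2^{j-1}\}$. Processing weight $2^i$ creates only points of weight $2^{i+1}$. Thus $|D_j|\le jM_j$ after the first stage. The output has at most
$$M_{j_0}+\sum_{j<j_0}jM_j\le K\epsilon^{-a}L_0^{O(1)}$$
points.

**Error.** In the rest of the proof, hidden constants do not depend on $A$. A call with index $j$ acts on $m$ points, where $M_j<m\le\max\{2^j,\,jM_j+M_{j+1}\}$. Therefore $\log(md^*)\lesssim AL_j$. Each call deletes a constant fraction of its points, so there are $O(j^2+AL_j)=O(AL_j^2)$ calls with index $j$.

Put $\kappa=6z+\beta+3$. Condition on the history before a call. By Theorem 3.2, Lemma 3.3 and Lemma 4.3, except with probability $2e^{-\tau_j}$, the call replaces a part of the current weighted set by an $O(\theta_j(AL_j)^\kappa)$-coreset of that part. Costs are nonnegative, so the cost of the whole set changes by at most the same relative error.

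Since $L_j\ge j+1$, for large $A$ the errors sum to at most
$$\epsilon\sum_{j\ge1}O\big(A^{\kappa+1}L_j^{\kappa+2-A}\big)\le\epsilon/2.$$
The accumulated factor therefore lies in $[1-\epsilon,1+\epsilon]$. For large $A$, the failure probabilities sum to at most
$$\sum_{j\ge1}O(AL_j^2)\,e^{-AL_j}\le\sum_{j\ge1}2^{-L_j}\le\delta.\qquad∎$$

### B.2 Error of One Halving Step

*Proof of Lemma 4.3.* Put $L=\log m$, so that $\log(1/\theta)\le L$. Since $X$ has more than $k$ points, $\mathrm{OPT}(X)>0$. Scale the weights so that $\alpha\,\mathrm{OPT}(X)/m=1$.

Let $v_i$ be the center of the group containing pair $i$, and let $\rho_i=w(x_i)^{-1/z}$. The points $x_i,y_i$ and all reserve points of this group have weight at least $\rho_i^{-z}$. By Definition 3.1, they all lie within distance $\rho_i$ of $v_i$.

For a set $C$ of at most $k$ centers, define
$$\Phi=\mathrm{cost}_z(X,C)\ge\frac m\alpha,\qquad t_i=\frac{\mathrm{dist}(v_i,C)}{\rho_i},\qquad\Delta_i=\frac{\mathrm{dist}(x_i,C)^z-\mathrm{dist}(y_i,C)^z}{\rho_i^z}.$$
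The cost changes by $\sum_i\sigma_i\Delta_i$. Negating all signs preserves the absolute value of this sum, so we may treat the signs as independent.

**Far pairs.** Let $t_{\max}\ge4$ be the largest power of two that is at most $1/\theta$. If $t_i>t_{\max}$, then
$$|\Delta_i|\le2z(t_i+1)^{z-1}\lesssim\theta(t_i-1)^z\le\theta\,w(x_i)\,\mathrm{dist}(x_i,C)^z.$$
The first and last steps hold because the distances from $x_i$ and $y_i$ to $C$ lie in $[(t_i-1)\rho_i,(t_i+1)\rho_i]$. The middle step uses $t_i>\max\{4,1/(2\theta)\}$. These pairs contribute $O(\theta\Phi)$ in total.

**Cost at one scale.** Let $I_4(C)=\{i:t_i\le4\}$. For $t=8,16,\dots,t_{\max}$, let $I_t(C)=\{i:t/2<t_i\le t\}$. If $I_t(C)$ meets $B$ groups, then
$$t^z|I_t(C)|\le t^zBg\lesssim\alpha\Phi.\tag{1}$$
For $t=4$ this follows from $Bg\le m\le\alpha\Phi$. For $t\ge8$, each of the $B$ groups has $g/2$ reserve points, and each such point costs at least $(t/2-1)^z\ge(t/4)^z$.

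**Concentration.** Order the pairs in each group by $\rho_i$. Call a nonempty set $I$ of pairs *admissible* if it meets every group in an interval of this order. Every nonempty $I_t(C)$ is admissible, because $t_i$ is monotone in $\rho_i$ within a group. At most $m^{2B}$ admissible sets meet exactly $B$ groups.

Fix $t$ and an admissible $I$ meeting $B$ groups. Apply Definition 4.1 to the points $x_i,y_i$ for $i\in I$, both with radius $\rho_i$, and let $V$ consist of the $B$ group centers. Form $\mathcal F\subseteq[-1,1]^I$ from $\mathcal G$ by subtracting each $y_i$-entry from the $x_i$-entry. If $I_t(C)=I$, then $(\Delta_i/(2t)^z)_{i\in I}\in\mathcal F$. Lemma A.2 applies to $\mathcal F$ with
$$H=O(L^{\beta+2})\,K\theta^{2-a}(t^{-z}+B/k)+\tau+4B\ln m.$$
It fails with probability at most $e^{-\tau}m^{-4B}$. Summed over all $t$ and $I$, the failure probability is at most $e^{-\tau}L\sum_{B\ge1}m^{-2B}\le e^{-\tau}$. Assume that there is no failure.

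**Summation.** The assumption on $m$ gives $K\theta^{2-a}\le\theta^2m/\tau^2$. It also gives $g\gtrsim m/(k\tau)\ge\tau/\theta^2$. Hence, for $I=I_t(C)$,
$$t^zH\lesssim L^{\beta+2}\theta^2\,(m+t^zBg)\lesssim L^{\beta+2}\theta^2\alpha\Phi,\tag{2}$$
where the second step uses $m\le\alpha\Phi$ and (1). Therefore
$$\Big|\sum_{i\in I}\sigma_i\Delta_i\Big|\lesssim\theta\,t^z|I|+L\sqrt{t^zH\cdot t^z|I|}\lesssim\alpha\theta L^{\beta+2}\Phi,$$
where the first step is Lemma A.2 and the second uses (1) and (2). There are at most $L$ scales, which completes the proof. ∎

### B.3 Existence Implies Small Covers

We use two devices from coreset lower bounds: the distant copies of [HLW24] and the pairs of opposite queries of [HHLX26].

*Proof of Lemma 4.2.* Write $S(\gamma)=K\gamma^{-a}\log^\beta(K/\gamma)$, and take the data of Definition 4.1. Let $\gamma\le1/4$, and suppose the coordinates of $x_1,\dots,x_F$ are $\gamma$-shattered by $\mathcal G$. Let $f^\sigma$ be the witnesses and $C_\sigma$ their center sets. Put $J=1+\lfloor\min\{t^z,k/B\}\rfloor$. We claim that
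$$JF\le2S(\gamma/5).\tag{3}$$

Give $x_i$ weight $\rho_i^{-z}$, and let $P$ be the union of $J$ translates of $\{x_1,\dots,x_F\}$. For a chosen copy and a sign vector $\sigma$, form a query by placing a translate of $C_\sigma$ at that copy and a translate of $V$ at every other copy. This query has at most $k+(J-1)B\le2k$ centers.

There are finitely many such queries. We can therefore place the copies so far apart that, in all of them, every point is served by the centers of its own copy. Each query then has cost at most
$$(2t)^zF+(J-1)F\le2(2t)^zF.$$

By Lemma A.3, $P$ has a $(\gamma/5)$-coreset for $2k$ centers with at most $S(\gamma/5)$ points. If (3) fails, this coreset omits at least half of some copy. Choose that copy. Let $\omega_i$ be the ratio of the coreset weight of $x_i$ in it to the original weight, with $\omega_i=0$ for omitted points. Set $\sigma_i=1$ if $\omega_i\ge1$, and $\sigma_i=-1$ otherwise.

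Subtract the signed coreset errors of the queries for $\sigma$ and $-\sigma$. The other copies cancel, and what remains is
$$(2t)^z\sum_i(\omega_i-1)(f_i^\sigma-f_i^{-\sigma})\ge(2t)^z\cdot2\gamma\sum_i|\omega_i-1|\ge\gamma(2t)^zF.$$
The coreset property bounds this difference by $2\cdot\frac\gamma5\cdot2(2t)^zF$. This contradiction proves (3).

Since $1/J\le t^{-z}+B/k$, Lemma A.1 gives, for all $\gamma\in[\theta,1]$,
$$\ln\mathcal N(\mathcal G,\gamma)\lesssim S(\gamma/20)\,(t^{-z}+B/k)\log^2(2m/\gamma).$$
To finish, use $K/\gamma\le m$ and $\gamma^{-a}\le\theta^{2-a}\gamma^{-2}$. ∎

## C Correctness of the Center Set Generation Results

### C.1 Main Result

*Proof of Theorem 3.2.* Each block needs $O(b)$ distances between $s$-sparse points, one selection and one partition. With linear-time selection and Lemma 2.2, the total time is $O(ms)$.

Scale the weights to $1$. Let $T=128\tau$, so that $m/2\le Tb\le m$. Fix optimal centers $C^*$ for $X$, and put $r^*=(16\,\mathrm{OPT}(X)/m)^{1/z}$. At most $m/16\le Tb/8$ points are farther than $r^*$ from $C^*$. So at least $T/2$ blocks contain at most $b/4$ such points. Fix one of these blocks.

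Let $\nu(x)$ be the distance from $x$ to its $2g$-th nearest point in the block. Assign each point of the block that is within $r^*$ of $C^*$ to its nearest center. Centers that receive fewer than $2g$ points account for at most $2gk=b/4$ points. Hence at least $b/2$ points satisfy $\nu(x)\le2r^*$.

Order the block by increasing $\nu$. With probability $1/4$, the random point has rank in $(b/4,b/2]$. In that case $r\le2r^*$, and at least $b/4$ points have $2g$ points within distance $r$.

Given $r$, Markov's inequality shows that with probability at least $1-24\eta-\eta=1/2$, at most $b/8$ points are split and all parts have diameter at most $\Lambda r$. Then at least $b/8$ points lie in parts of size at least $g$. Chunks cover at least half of each such part. So the block yields at least $b/(16g)=k/2$ chunks of diameter at most $2\Lambda r^*$. Call the block *successful* in this case.

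The blocks are independent, and the expected number of successful ones is at least $T/16=8\tau$. By the Chernoff bound, at least $4\tau$ succeed, except with probability $e^{-\tau}$. Then all $k\tau$ selected chunks have radius at most $2\Lambda r^*$. Definition 3.1 holds with $\alpha=16(2\Lambda)^z$. ∎

### C.2 Unequal Weights

*Proof of Lemma 3.3.* Repeat the following $k\tau$ times. Among the unused points, choose a center $v$ and a set of $g$ points containing $v$ so as to minimize $\max_xw(x)\|x-v\|^z$. Trying every $v$ takes $O(m^2s)$ time per group.

Let $C^*$ be optimal and put $\lambda=2\,\mathrm{OPT}(X)/m$. At least $m/2$ points satisfy $w(x)\,\mathrm{dist}(x,C^*)^z\le\lambda$. At every step, at least $m/2-m/2^{10}\ge kg$ of them are unused, so some $g$ of these share a nearest center $c$. Let $v$ be the heaviest of these $g$ points. For each $x$ among them, both $\|x-c\|$ and $\|v-c\|$ are at most $(\lambda/w(x))^{1/z}$. Thus $w(x)\|x-v\|^z\le2^z\lambda$, and the greedy choice is at least as good. ∎

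## D Dimension-Free Size in $\ell_p$

This section proves Theorem 1.5. Recall that $q=\max\{2,p\}$.

### D.1 Upper Bound

**Lemma D.1.** *Fix points $x_i\in\ell_p^d$ and radii $R_i>0$. Let $\mathcal H$ be the set of vectors $(\min\{1,\|x_i-c\|_p/R_i\})_i$ for $c\in\mathbb R^d$. Every set that is $\gamma$-shattered by $\mathcal H$ has $O(\gamma^{-q})$ elements.*

This lemma implies the upper bound. In Definition 4.1, take $R_i=2t\rho_i$. Each vector of $\mathcal G$ is the entrywise $z$-th power of the minimum of $k$ vectors of $\mathcal H$. By Lemma A.1 and $t\le1/\theta$,
$$\ln\mathcal N(\mathcal G,\gamma)\le k\ln\mathcal N(\mathcal H,\gamma/z)\lesssim k\gamma^{-q}\log^2m\le k\theta^{2-z-q}\gamma^{-2}t^{-z}\log^2m.$$
So $\ell_p$ has $(k,z+q)$-small covers, and Theorems 4.4 and 4.5 apply.

*Proof of Lemma D.1.* Suppose the coordinates $0,\dots,F$ are shattered with levels $h_i$, where $F\ge1$. Then $\gamma\le h_i\le1-\gamma$. Put $r_i=h_iR_i$. Every sign vector $\sigma$ has a point $c_\sigma$ such that
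$$\|x_i-c_\sigma\|_p\le r_i\ \text{ if }\sigma_i=-1,\qquad\|x_i-c_\sigma\|_p\ge(1+\gamma)r_i\ \text{ if }\sigma_i=1.\tag{4}$$

For $p<2$, the metric $\|x-y\|_p^{p/2}$ embeds isometrically into Hilbert space [Sch38]. This gives a Euclidean instance of (4) with margin $\gamma/3$. So we may assume $p\ge2$.

Relabel and rescale so that $r_0=1$ is the smallest radius. Move the all-negative witness to the origin, so that $\|x_i\|_p\le r_i$ for all $i$. Fix $\sigma_0=-1$, which forces $\|c_\sigma\|_p\le2$, and choose the other signs uniformly. All sums over $i$ below run from $1$ to $F$. By (4) and $\mathbb E\sigma_i=0$,
$$\frac{\gamma F}2\le\mathbb E\sum_i\sigma_ir_i^{-p}\big(\|x_i-c_\sigma\|_p^p-\|x_i\|_p^p\big).$$
Let $\psi(u)=|u|^{p-1}\mathrm{sgn}(u)$ and $Y_j(u)=\sum_i\sigma_ir_i^{-p}(\psi(u-x_{ij})-\psi(u))$. Integrating in each coordinate shows that the sum inside the expectation equals
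$$\|c_\sigma\|_p^p\sum_i\sigma_ir_i^{-p}+p\sum_j\int_0^{(c_\sigma)_j}Y_j(u)\,du.\tag{5}$$
The first term has expectation at most $2^p\sqrt F$.

For the second term, put $y_i=x_i/r_i$, $\mu=F^{1-1/p}$ and $b_j=(\frac1F\sum_i|y_{ij}|^p)^{1/p}$. Then $\sum_jb_j^p\le1$. Coordinates with $b_j=0$ have $Y_j=0$ and can be ignored. We have $|\psi(u-x)-\psi(u)|\lesssim|x|^{p-1}+|x||u|^{p-2}$ and $r_i\ge1$. Khintchine's inequality therefore gives
$$\big(\mathbb E|Y_j(u)|^{p+1}\big)^{\frac1{p+1}}\lesssim\Big(\sum_i|y_{ij}|^{2p-2}\Big)^{1/2}+|u|^{p-2}\Big(\sum_iy_{ij}^2\Big)^{1/2}\lesssim\mu\,b_j\max\{b_j,|u|\}^{p-2}.\tag{6}$$
The last step uses $2p-2\ge p$ for the first sum, and Hölder's inequality with $\sqrt F\le\mu$ for the second.

Apply $|Y|\le\lambda+|Y|^{p+1}/\lambda^p$ with $\lambda=\mu|u|^{p-1}$. For every real $c$, this gives
$$\Big|\int_0^cY_j(u)\,du\Big|\le\mu|c|^p+\int_{|u|\le b_j}|Y_j(u)|\,du+\int_{|u|>b_j}\frac{|Y_j(u)|^{p+1}}{(\mu|u|^{p-1})^p}\,du.$$
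The two integrals on the right do not depend on $c$. By (6), their integrands have expectations $O(\mu b_j^{p-1})$ and $O(\mu b_j^{p+1}u^{-2})$ respectively. So each integral has expectation $O(\mu b_j^p)$.

Summing over $j$ shows that (5) has expectation $O(\mu)$. Hence $\gamma F\lesssim F^{1-1/p}$, that is, $F\lesssim\gamma^{-p}$. ∎

### D.2 Lower Bound

We adapt the Euclidean instance of [HLW24]. First let $p\ge2$. Set $t=c_0/\epsilon\ge2$ for a small constant $c_0$. Let $B=\lceil t^p\rceil$ and $J=\lceil t^z\rceil$, so that $JB\le k/2$. Let $M\in(k/4,k/2]$ be a power of two. Let $h_1,\dots,h_M$ be the rows of a Hadamard matrix, scaled to unit $\ell_p$ norm. The input consists of $J$ distant copies of the points
$$x_{ij}=(te_j,\ h_i,\ 0)\in\mathbb R^B\times\mathbb R^M\times\mathbb R,\qquad i\in[M],\ j\in[B].$$

Given sets $Z_i\subseteq[B]$, put $c_i=(\mathbf 1_{Z_i},\,th_i,\,(B-|Z_i|)^{1/p})$. Distinct Hadamard rows agree in exactly half their entries, so
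$$\|x_{ij}-c_{i'}\|_p^p=B+t^p+(t-1)^p-\mu\,\mathbf 1[j\in Z_{i'}]+\mu'\,\mathbf 1[i\ne i'],$$
where $\mu=t^p+1-(t-1)^p=\Theta(t^{p-1})$ and $\mu'=\frac12((t+1)^p-(t-1)^p)$. We have $\mu'\ge\mu$, because
$$\tfrac12\big((t+1)^p+(t-1)^p\big)\ge(t^2+1)^{p/2}\ge t^p+1.$$
Thus $c_i$ is a nearest center to $x_{ij}$. The cost of $x_{ij}$ is $\Theta(t^z)$ and depends only on whether $j\in Z_i$. It is smaller by $\Theta(t^{z-1})$ when $j\in Z_i$.

Suppose a coreset omits at least half of some copy. Serve that copy by $c_1,\dots,c_M$. Serve every other copy by its $B$ points $(te_j,0,0)$, at cost $1$ per point. This uses at most $k$ centers and has total cost $O(MBt^z)$.

Compare the query in which all $Z_i$ are empty with the query in which $Z_i=\{j:x_{ij}\text{ is omitted}\}$. The coreset assigns them equal costs, but their true costs differ by $\Omega(MBt^{z-1})$. For small $c_0$ this contradicts the coreset property. So every $\epsilon$-coreset has at least $JMB/2=\Omega(k\epsilon^{-z-p})$ points.

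For $p<2$, Dvoretzky's theorem embeds any finite-dimensional Euclidean space into $\ell_p^d$, for large $d$, with distortion $1+\epsilon$. An $\epsilon$-coreset of an embedded input pulls back to a Euclidean $O(\epsilon)$-coreset. The case $p=2$ then gives $\Omega(k\epsilon^{-z-2})$. ∎

## E Data Structure and Algorithm

### E.1 Sparse Partition Data Structure

We allocate scratch arrays of length $d$ once, and after each use we clear only the entries we touched. With them, we can subtract sparse vectors and list the entries of a block by column, in time linear in the number of nonzeros. Random numbers are drawn only for columns that occur.

**Lemma E.1 (Random Rescaling).** *There are $\Lambda_0=O(\log b\cdot\log(2d^*))$ and a random diagonal matrix $Z$, with independent entries $\zeta_j$ that can be sampled in constant time, such that every $v$ satisfies*
$$\Pr\big[\|Zv\|_\infty>\Lambda_0\|v\|\big]\le\eta,\qquad\Pr\big[\|Zv\|_\infty<\|v\|/\Lambda_0\big]\le\eta/b^2.$$

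*Proof.* For $\ell_\infty$, take the identity. For $\ell_p$ with $p<\infty$, take $\zeta_j=\xi_j^{-1/p}$ with $\xi_j$ uniform in $(0,1)$. Then $\Pr[\zeta_j|v_j|\ge u]=\min\{1,|v_j|^p/u^p\}$. So the two probabilities are at most $\Lambda_0^{-p}$ and $\exp(-\Lambda_0^p)$.

For a general symmetric norm, let $I=\lfloor\log d\rfloor$. Compute $\phi_i=\|e_1+\dots+e_{2^i}\|$ for $0\le i\le I$ once, in time $O(d)$. These values satisfy $\phi_i\le\phi_{i+1}\le2\phi_i$. Set $\zeta_j=\phi_{l_j}$, where $l_j\in\{0,\dots,I\}$ has $\Pr[l_j\ge i]=2^{-i}$.

Assume $|v_1|\ge|v_2|\ge\cdots$, and put $M=\max_i|v_{2^i}|\phi_i$. Monotonicity and the triangle inequality over dyadic blocks give $M\le\|v\|\le(I+1)M$. Let $u\ge0$ be an integer.

- A coordinate $j\in[2^i,2^{i+1})$ can satisfy $\zeta_j|v_j|>2^uM$ only if $l_j>i+u$. A union bound gives $\Pr[\|Zv\|_\infty>2^uM]\le(I+1)2^{-u}$.
- Let $i$ attain $M$. Except with probability $\exp(-2^u)$, some $j\le2^i$ has $l_j\ge i-u$. For this $j$, we have $\zeta_j|v_j|\ge2^{-u}M$.

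Take $2^u=\Theta(I+1)$ in the first estimate and $2^u=\Theta(\log b)$ in the second. ∎

*Proof of Lemma 2.2.* **Case 1: $s\le\log b$.** Let $\omega=2sr/\eta$, and draw $\xi_j,\xi_j'$ independently and uniformly from $[0,1)$. The cell of $x$ is the integer vector with entries $n_j(x)=\lfloor x_j/\omega+\xi_j\rfloor$. It vanishes wherever $x$ does.

Differences of points are $2s$-sparse. So two points in one cell are at distance at most $2s\omega=O(r\log^2b)$. Two points at distance at most $r$ fall in different cells with probability at most $\|x-y\|_1/\omega\le\eta$. By Markov's inequality, each point is split with probability at most $2\eta$.

To collect the cells, radix sort the points by the key
$$\Big\lfloor\frac{b^2}\eta\cdot\mathrm{frac}\Big(\sum_j\xi_j'n_j(x)\Big)\Big\rfloor,$$
and let the points with equal keys form the parts. For two distinct cells, the difference of the two sums is uniform modulo $1$. Their keys therefore agree with probability at most $2\eta/b^2$. With probability at least $1-\eta$, no two occupied cells merge. Merging never creates split points. The time is $O(bs)$.

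**Case 2: $s>\log b$.** Replace each $x$ by $Zx$. Put $R=\Lambda_0r$ and $\Gamma=2+2\eta^{-1}\log b$. Start with a single part and process the columns in turn. In column $j$, refine each part $P$ that has a nonzero entry there, as follows.

1. Find a median $\mu$ of the values $x_j$ for $x\in P$. Let $P_i=\{x\in P:x_j>\mu+i\Gamma R\}$.
2. Compute $P_0,P_1,\dots$ by successive filtering. Stop at the first $i$ for which $P_i=\emptyset$ or $|P_{i+1}|>|P_i|/2$.
3. In the latter case, draw $u$ uniformly from $[\mu+i\Gamma R+R,\ \mu+(i+1)\Gamma R-R]$. Move the points with $x_j>u$ to a new part.
4. Treat the values below $\mu$ symmetrically. Then refine the new parts recursively in the same column.

*Time.* A new part has at most half the size of $P$, so there are at most $b\log b$ moves in total. We keep the parts as linked lists with their sizes, and bucket the nonzeros of each column by part.

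If fewer than half the points of $P$ are nonzero in column $j$, we take $\mu=0$ and inspect only the nonzeros. Otherwise we can afford to list all of $P$. The filtered sets shrink geometrically. So a refinement takes time linear in the number of nonzeros of $P$ in that column. A recursive refinement is charged to the moves that created its part. The total time is $O(bs+b\log b)=O(bs)$.

*Diameter.* The sets $P_i$ halve until we stop, and $|P_0|\le b/2$. So the points that stay in $P$ satisfy $|x_j-\mu|\le\Gamma R\log b$. Every final part thus has rescaled $\ell_\infty$ diameter at most $2\Gamma R\log b$. By Lemma E.1 and a union bound over pairs, with probability at least $1-\eta$, all original diameters are at most
$$2\Gamma\Lambda_0^2\,r\log b=O(r\log^6(bd^*)).$$

*Split points.* When $P$ is cut at $u$, mark its points with $|x_j-u|\le R$. Almost surely these lie in $P_i\setminus P_{i+1}$, which has fewer than $|P_{i+1}|$ points. Each is marked with probability at most $2/(\Gamma-2)=\eta/\log b$. The cut moves at least $|P_{i+1}|$ points. Summing over all cuts, the expected number of marks is at most $(\eta/\log b)\cdot b\log b=\eta b$.

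An unmarked point is never separated from a point within rescaled $\ell_\infty$ distance $R$ of it. So it can be split only if more than half of its original $r$-neighbors were stretched beyond $R$. By Lemma E.1 and Markov's inequality, this has probability at most $2\eta$. The expected number of split points is therefore at most $3\eta b$. ∎

### E.2 Running Time of the Main Algorithm

*Proof of Theorem 4.5.* Counting sort and initialization take $O(N)$ time. For $2^{j-1}\le n$, let $s_j$ be one plus the number of nonzeros of the point of rank $2^{j-1}$. Every point in a call with index $j$ is $s_j$-sparse. For $j\ge2$, each of the $2^{j-2}$ original points of $D_{j-1}$ has at least $s_j-1$ nonzeros. Hence
$$\sum_j2^js_j\le2s_1+4(\mathrm{nnz}(U)+n)=O(N).\tag{7}$$
The calls with index $j$ cost the following.

- In the first stage, a call on $m$ points takes $O(ms_j)$ time and deletes $\Omega(m)$ points of $D_j$. These calls take $O(2^js_j)$ time together.
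- In the second stage, $W$ has at most $\bar m=jM_j+M_{j+1}$ points. There are at most $\bar m$ calls, each taking $O(\bar m^3s_j)$ time. We have $\bar m\le2^{aL_0}L_j^{O(1)}$ and $j\ge A'L_0$, so $\bar m^4\le2^j$ for large $A'$. These calls also take $O(2^js_j)$ time together.

Both bounds hold for every outcome of the random choices. By (7), the total time is $O(N)$. The same count gives $O(2^j)$ norm evaluations for index $j$, and hence $O(n+\log d)$ evaluations overall. ∎
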